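# Clipped HRR: The Sharp Capacity of One-Bit Holographic Memories for Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A holographic reduced representation (HRR) stores facts in one vector by binding random symbols with circular convolution and adding the results. To keep the precision fixed, the sum is then clipped, often to one bit per coordinate. The capacity of such memories has been estimated by treating the retrieval scores as independent Gaussian variables. Two obstacles have stood in the way of a proof: i) facts that share symbols are dependent, and ii) one-bit clipping is discontinuous.

We determine the sharp capacity under correlation decoding. The result covers every collection of facts of bounded size in which each fact contains one key symbol, however the facts overlap. We give an explicit dimension $n^\star$, computed from the overlaps, at which the probability of exact retrieval jumps from zero to one. Suppose that $k$ of $N$ candidate facts are stored, that $\log N$ is at most a small power of $k$, and that every symbol occurs in $o(k)$ stored facts. Then the one-bit threshold is
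$$(1+o(1))\,\pi k\big(\sqrt{\log k}+\sqrt{\log(N-k)}\big)^2 .$$
For every stored collection, one-bit clipping raises the threshold by a factor of at most $\pi/2$. In contrast, elementwise binding with majority clipping cannot distinguish a six-cycle from a path in any dimension.

## I. Introduction

Many learning systems must represent structured data, such as records, graphs and knowledge bases, as vectors of fixed length. Vector symbolic architectures do this with two operations [1]–[3]. *Binding* combines symbols into a fact, and *bundling* superposes facts. Plate's HRR [1] binds Gaussian vectors by circular convolution. This type of binding is also used in knowledge-graph embeddings [4] and neural output layers [5].

The basic theoretical question is capacity: how large must the dimension be for the stored facts to be retrieved? A useful answer must allow facts to overlap, since an entity in a knowledge base takes part in many facts. It must also account for finite precision.

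**Table I. Capacity analyses of vector symbolic architectures.**

| Analysis | Convolution binding | Method | Sharp threshold proved | Year |
|---|---|---|---|---|
| Plate [1] | Yes | Normal approximation | No | 1995 |
| Frady et al. [6] | Yes | Normal approximation | No | 2018 |
| Thomas et al. [7] | No | Rigorous bounds | No | 2021 |
| Clarkson et al. [8] | No | Rigorous bounds | No | 2023 |
| **This paper** | Yes | Rigorous asymptotics | Yes | — |

### A. Related Work and Research Challenges

**C1) Dependence between facts.** The classical estimates [1], [6] compute the mean and variance of a score and then apply a normal approximation. Exact retrieval, however, depends on the extremes of $N$ dependent scores. Thomas, Dasgupta and Rosing [7] prove recovery guarantees through incoherence and concentration. Clarkson, Ubaru and Yang [8] give the closest rigorous analysis. They treat four architectures, none of which is HRR. For their clipped architecture, MAP-B, the guarantee for bundles of bindings concerns key–value lists with distinct keys.

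When all facts have independent Gaussian codes, correlation decoding is a classical method for support recovery [9]. That analysis does not apply when $N$ codes are built from a much smaller set of shared symbols.

**C2) Discontinuous clipping.** Bussgang's identity [10] gives the mean response of a nonlinearity to a Gaussian input. Jang, Lyu and Yang [11] combine the exact Gaussianity of a circulant sketch with Stein's identity and Hermite expansions. They prove that a clipped sketch is unbiased and bound its mean squared error. Our covariance calculation in Appendix E uses this technique. Variance bounds for signs of circulant projections appear in [12].

Second moments alone do not control the extreme scores. Stronger concentration is known for fast binary embeddings with additional randomized layers or dithering [13], [14]. These constructions change the representation and do not determine an HRR threshold.

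**Research question.** To our knowledge, the following question has remained open.

> ***RQ: What dimension is necessary and sufficient to retrieve overlapping facts from a clipped holographic memory, and how much of that dimension is the price of clipping?***

### B. Contributions

We condition on all symbols except the keys. The unclipped memory and all queries then become jointly Gaussian, whatever the overlap pattern. A decoupling inequality controls the discontinuity, and Gaussian integration by parts controls the remaining terms. This gives the following results.

- **Sharp threshold:** Theorem 1 gives the critical dimension for each stored collection, with a matching converse for correlation decoding.
- **Effect of overlap:** Shared symbols enter through one explicit variance per fact. They have no first-order effect unless some symbol occurs in a constant fraction of the stored facts.
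- **Optimal precision:** One bit per coordinate minimizes the total storage among the fixed-length scalar quantizers that we consider (Corollary 1).
- **Separation of binding rules:** Elementwise binding with majority clipping loses information on cycles and cliques, for every codebook and dimension (Theorem 2).

### C. Notations

Vectors are bold and indexed by $\mathbb Z_n$. Scalar functions act coordinatewise, and $\odot$ is the coordinatewise product. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. Logarithms are natural, and $g$ is a standard Gaussian variable. The symbols $o_P$ and $O_P$ denote orders in probability. Constants may depend on the fact size $q$ and the clipping function $f$.

## II. System Model

**Data modeling.** Some symbols in a finite vocabulary are designated as *keys*. A *fact* is a set of at most $q$ symbols that contains exactly one key. Let $\mathcal U$ be a family of $N$ candidate facts, and let $\mathcal M\subset\mathcal U$ contain the $k<N$ stored facts. We write $\deg(u)$ for the number of stored facts that contain the symbol $u$.

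Keys and other symbols may be reused freely. The model therefore includes:

- every $q$-ary relation with one codebook per position;
- knowledge bases of predicate–subject–object triples with such codebooks;
- graphs and hypergraphs on a single codebook, with a relation name as the key of each edge.

**Memory modeling.** After $\mathcal U$ and $\mathcal M$ are fixed, each symbol receives an independent atom $\mathbf a_u\sim\mathcal N(0,\mathbf I_n)$. Binding is normalized circular convolution,
$$[\mathbf a\circledast\mathbf b]_i=n^{-1/2}\sum_j a_jb_{i-j}.$$
Up to scaling, this is the model of [1]. The code of a fact, the bundle and the memory are
$$\mathbf b_e=\mathop{\circledast}_{u\in e}\mathbf a_u,\qquad \mathbf s=\frac1{\sqrt k}\sum_{e\in\mathcal M}\mathbf b_e,\qquad \mathbf y=f(\mathbf s).$$
For the clipping function $f$, define
$$\alpha=\mathbb E[gf(g)],\qquad \beta^2=\mathbb E[f(g)^2],\qquad \kappa=\beta^2/\alpha^2\ge1 .$$
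The identity has $\kappa=1$, and the sign function has $\kappa=\pi/2$.

**Decoding.** The clipped and unclipped scores of a fact are
$$S_e=n^{-1/2}\langle\mathbf y,\mathbf b_e\rangle,\qquad L_e=n^{-1/2}\langle\mathbf s,\mathbf b_e\rangle .$$
Retrieval is *exact* if
$$\min_{e\in\mathcal M}S_e>\max_{e\in\mathcal U\setminus\mathcal M}S_e .$$
The $k$ largest scores then identify $\mathcal M$. If the inequality fails, no threshold on the scores identifies $\mathcal M$.

**Assumption 1.** We consider a sequence of instances with the following properties.

- (A1) The size $q$ and the function $f$ are fixed. Either $f$ is the identity, or it is odd and nondecreasing with $|f|\le1$ and $\alpha>0$.
- (A2) $k\to\infty$ and $\log N\le k^{1/(50q)}$.
- (A3) $n=\Theta(k\log N)$.

The threshold lies in the range (A3). Assumption 1 is in force for all asymptotic statements below.

## III. Proposed Method: Conditional Gaussian Decomposition

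### A. Conditioning on the Non-Key Atoms

Let $\mathbb E'$ and $\operatorname{Cov}'$ denote expectation and covariance given the non-key atoms. Set $\Lambda=k^{1/20}$ and
$$R_{\mathbf x,\mathbf z}(\ell)=\mathbb E'[x_{i+\ell}z_i].$$

**Lemma 1 (Conditional law).** *Given the non-key atoms, $\mathbf s$ and all $\mathbf b_e$ are centered and jointly Gaussian, with circulant cross-covariance matrices. There is an event $\mathcal G$, determined by those atoms and of probability $1-o(1)$, on which the following hold for all $e,e'\in\mathcal U$ and all $\ell$.*

1. *The conditional covariance matrices of $\mathbf s$ and $\mathbf b_e$ have norm at most $\Lambda$.*
2. *Each of the following quantities has absolute value at most $\Lambda/\sqrt n$:*
$$R_{\mathbf s,\mathbf s}(\ell)-1_{\ell=0},\qquad R_{\mathbf s,\mathbf b_e}(0)-\frac{1_{e\in\mathcal M}}{\sqrt k},\qquad R_{\mathbf b_e,\mathbf b_{e'}}(0)-1_{e=e'},$$
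$$\operatorname{Cov}'(L_e,L_{e'})-\mathbb E\operatorname{Cov}'(L_e,L_{e'}).$$

Appendix A contains the proof.

### B. Clipping and Score Decomposition

Suppose that $f$ is bounded. Define
$$\sigma^2=R_{\mathbf s,\mathbf s}(0),\qquad \rho_e=R_{\mathbf s,\mathbf b_e}(0)/\sigma^2,\qquad \mathbf c_e=\mathbf b_e-\rho_e\mathbf s .$$
For each $i$, the variables $c_{e,i}$ and $s_i$ are conditionally independent. On $\mathcal G$, we have $\sigma=1+o(1)$ and $\rho_e=O(\Lambda/\sqrt k)$.

Let $\varepsilon=\Lambda^{-2}$. Split $f$ into the smooth part $h(x)=\mathbb E f(x+\varepsilon g)$ and the remainder $r=f-h$. Then
$$S_e=A\,Y_e+Z_e+U_e, \tag{1}$$
where
$$A=\frac{\langle f(\mathbf s),\mathbf s\rangle}{n\sigma^2},\quad Y_e=\mathbb E'L_e,\quad Z_e=\frac{\langle h(\mathbf s),\mathbf c_e\rangle}{\sqrt n},\quad U_e=\frac{\langle r(\mathbf s),\mathbf c_e\rangle}{\sqrt n}.$$

**Lemma 2 (Gain and remainder).** *We have $A=\alpha+o_P(1)$ and $\max_e|U_e|=o_P(\sqrt{\log N})$.*

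Appendix B contains the proof.

### C. Comparison of Extreme Scores

A random matrix $\Gamma$ is a *Stein matrix* for a centered random vector $X$ if
$$\mathbb E[X_e\varphi(X)]=\sum_{e'}\mathbb E[\Gamma_{ee'}\,\partial_{e'}\varphi(X)]$$
for every bounded smooth $\varphi$ with bounded derivatives. We call $X$ *$\delta$-close* to a covariance matrix $C$ if it has a Stein matrix with
$$\mathbb E\max_{e,e'}|\Gamma_{ee'}-C_{ee'}|\le\delta .$$
The next lemma is a form of the comparison inequalities in [15], [16].

**Lemma 3 (Gaussian comparison).** *Let $X\in\mathbb R^N$ be $\delta$-close to $C$, and let $G\sim\mathcal N(0,C)$. For a nonempty index set $\mathcal A$, shifts $\mu_e$, and $c\in[-\infty,\infty)$, put $F(x)=\max\{c,\max_{e\in\mathcal A}(\mu_e+x_e)\}$. Then*
$$|\mathbb EF(X)-\mathbb EF(G)|\le2\sqrt{\delta\log(N+1)} .$$

Appendix C contains the proof.

## IV. Theoretical Analysis

### A. Crosstalk Between Facts

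Define the overlap factor
$$V_e=\frac1k\sum_{d\in\mathcal M}2^{|d\cap e|}\in[1,2^q].$$

**Lemma 4 (Score moments).** *Uniformly in $e$,*
$$\mathbb EL_e=\sqrt{n/k}\;1_{e\in\mathcal M},\qquad \operatorname{Var}L_e=V_e+O(1/k).$$
*If $u$ belongs to exactly one of $e$ and $e'$, then*
$$|\operatorname{Cov}(L_e,L_{e'})|\le 2^q\deg(u)/k+O(1/k).$$

Appendix D contains the proof.

### B. Gaussian Equivalence

**Proposition 1 (Stein matrices of the scores).**

1. *The vectors $L-\mathbb EL$ and $Y-\mathbb EY$ are $o(1)$-close to their respective covariance matrices.*
2. *Suppose that $f$ is bounded. Given the non-key atoms, and uniformly on $\mathcal G$, the vector $Z$ is $o(1)$-close to the deterministic matrix*
$$C_1=(\beta^2-\alpha^2)\mathbf I+\alpha^2\,\mathbb E\operatorname{Cov}'(L).$$

Appendix E contains the proof. For the extreme scores, clipping therefore acts as a gain $\alpha$ followed by independent noise of variance $\beta^2-\alpha^2$.

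### C. The Capacity Threshold

Set $v_e=V_e+\kappa-1$. For a nonempty family $\mathcal A\subseteq\mathcal U$, let $T(\mathcal A)\ge0$ be the unique solution of
$$\sum_{e\in\mathcal A}\exp\Big(-\frac{T(\mathcal A)^2}{2v_e}\Big)=1. \tag{2}$$
Define
$$n^\star=k\,\big(T(\mathcal M)+T(\mathcal U\setminus\mathcal M)\big)^2. \tag{3}$$
The variances $v_e$ are bounded above and below, and one of the two families has at least $N/2$ members. Hence $n^\star=\Theta(k\log N)$.

**Theorem 1 (Sharp capacity).** *Under Assumption 1,*
$$\min_{e\in\mathcal M}S_e-\max_{e\in\mathcal U\setminus\mathcal M}S_e=\frac{\alpha}{\sqrt k}\big(\sqrt n-\sqrt{n^\star}\big)+o_P\big(\sqrt{\log N}\big). \tag{4}$$
*In particular, suppose that $n/n^\star\to\tau\in(0,\infty)$. The probability of exact retrieval tends to one if $\tau>1$ and to zero if $\tau<1$.*

Appendix F contains the proof. The theorem makes no randomness or bounded-degree assumption on the stored facts.

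### D. The Optimal Precision

**Corollary 1 (Price of clipping).**

1. *For every $\mathcal M$, we have $n^\star(\mathrm{id})\le n^\star(f)\le\kappa\, n^\star(\mathrm{id})$.*
2. *At the threshold, the sign function uses fewer bits in total than any quantizer in (A1) that is stored with two or more bits per coordinate.*
3. *Suppose that $j$ symbols belong to every candidate fact, and that the maximum degree of the other symbols is $o(k)$. Then*
$$n^\star=(2+o(1))\,(\kappa+2^j-1)\,k\big(\sqrt{\log k}+\sqrt{\log(N-k)}\big)^2. \tag{5}$$

Appendix G contains the proof.

By counting, any scheme that recovers each $k$-subset of $\mathcal U$ with probability at least $1/2$ needs at least $\log_2\binom Nk-1$ bits. One-bit HRR is thus within a constant factor of the best possible memory whenever $N\ge k^{1+c}$ for a fixed $c>0$.

### E. Comparison with Elementwise Binding

MAP-B, which is equivalent to binary spatter coding [2], [8], uses atoms in $\{\pm1\}^n$. It binds by coordinatewise multiplication and stores the sign of the bundle.

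**Theorem 2 (Collisions).** *The following hold for every dimension and every MAP-B codebook.*

1. *A graph with even degrees and $k\equiv2\pmod4$ edges has the same memory as each graph obtained by deleting one of its edges.*
2. *The complete graph on $m^2+1$ vertices has the same memory as each graph obtained by deleting fewer than $m$ of its edges.*

*Both statements remain true if a common relation name is bound to every edge.*

Appendix H contains the proof.

An even cycle is a key–value relation in which every symbol has degree two. MAP-B cannot distinguish a cycle of length $2\bmod4$ from its spanning paths with any decoder. One-bit HRR retrieves each of these graphs just above the dimension (5) with $j=0$.

## V. Numerical Results

Table II evaluates the coefficient of $k(\sqrt{\log k}+\sqrt{\log(N-k)})^2$ in (5). The entries come from the formula and are not simulations. A Lloyd–Max quantizer with Gaussian distortion $D$ has $\kappa=1/(1-D)$, and we take $D$ from [17].

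**Table II. Threshold coefficients.**

| Precision | $\kappa$ | Dimension, $j=0$ | Total bits, $j=0$ | Dimension, $j=1$ |
|---|---|---|---|---|
| 1 bit | 1.571 | 3.14 | 3.14 | 5.14 |
| 2 bits | 1.133 | 2.27 | 4.53 | 4.27 |
| 3 bits | 1.036 | 2.07 | 6.21 | 4.07 |
| Unclipped | 1 | 2 | — | 4 |

When $j=0$ and $\log k=o(\log N)$, the one-bit memory delivers $1/(\pi\log2)\approx0.459$ bits of information per stored bit. Binding a common relation name to all facts doubles the unclipped threshold. It multiplies the one-bit threshold by only $1+2/\pi$.

## VI. Conclusion

We determined the exact-retrieval threshold of clipped holographic memories with arbitrary overlaps among facts. The normal approximation gives the correct first-order threshold once each fact is assigned the variance $V_e+\kappa-1$. One bit per coordinate is the most economical precision. Convolution binding also retrieves relations on which elementwise binding with majority clipping provably fails.

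The threshold is asymptotic, and its converse concerns correlation decoding. The proof assumes Gaussian atoms, bounded fact size, one key per fact and a single clipping stage. Unit-modulus spectra and repeated clipping of nested structures are not covered.

## Appendices

We use the following published results.

- **(S1) Polynomial moments [18].** A polynomial $F$ of degree at most $d$ in Gaussian variables satisfies $\|F\|_p\le p^{d/2}\|F\|_2$ for $p\ge2$. It also satisfies $\|F\|_2\le C_d\|F\|_1$.
- **(S2) Gaussian Poincaré inequality [19].** For a smooth function $F$ of a standard Gaussian vector and $p\ge2$, we have $\|F-\mathbb EF\|_p\le C\sqrt p\,\big\|\,\|\nabla F\|\,\big\|_p$.
- **(S3) Decoupling [20].** Let $X_1,\dots,X_n$ be centered, jointly Gaussian vectors whose joint covariance satisfies $\Sigma\preceq p\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{nn})$. Then $\mathbb E\prod_iF_i(X_i)\le\prod_i\|F_i(X_i)\|_p$ for all nonnegative measurable $F_i$.
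- **(S4) Gaussian maxima [21].** If centered Gaussian vectors satisfy $\mathbb E(G_i-G_j)^2\ge\mathbb E(G'_i-G'_j)^2$ for all $i,j$, then $\mathbb E\max G\ge\mathbb E\max G'$. Moreover, $\operatorname{Var}(\max G)\le\max_i\operatorname{Var}G_i$. The expected maximum of $m$ independent standard Gaussians is at least $\sqrt{2\log m}-C$.

### Appendix A. Proof of Lemma 1

Fix the non-key atoms. Each of $\mathbf s$ and $\mathbf b_e$ is then a sum of fixed circulant matrices applied to the key atoms. This proves the first assertion.

**Frequency representation.** Let a hat denote the unitary Fourier transform. Then
$$g_e(\omega):=\hat b_e(\omega)=\prod_{u\in e}\hat a_u(\omega),\qquad P(\omega):=\hat s(\omega)=k^{-1/2}\sum_{d\in\mathcal M}g_d(\omega).$$
Group the frequencies into orbits $O=\{\omega,-\omega\}$. Coefficients in distinct orbits are independent. At a given frequency, the $\hat a_u(\omega)$ are independent standard complex Gaussians. The exceptions are at most two frequencies, at which they are standard real Gaussians. In both cases the monomials $g_e(\omega)$ are orthonormal, so $\|P(\omega)\|_2=1$.

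For $\mathbf x,\mathbf z\in\{\mathbf s\}\cup\{\mathbf b_e\}$, put $\Phi_{\mathbf x,\mathbf z}(\omega)=\mathbb E'[\hat x(\omega)\overline{\hat z(\omega)}]$. These are the eigenvalues of the conditional cross-covariance matrix, and
$$R_{\mathbf x,\mathbf z}(\ell)=\frac1n\sum_\omega\Phi_{\mathbf x,\mathbf z}(\omega)\exp(2\pi\mathrm i\,\omega\ell/n). \tag{6}$$
By Parseval's identity,
$$L_e=n^{-1/2}\sum_OW_{e,O},\qquad W_{e,O}=\sum_{\omega\in O}\overline{P(\omega)}\,g_e(\omega). \tag{7}$$
The orbits remain independent after conditioning. Hence
$$\operatorname{Cov}'(L_e,L_{e'})=\frac1n\sum_O\operatorname{Cov}'(W_{e,O},W_{e',O}). \tag{8}$$

**Uniform bounds.** Call a variable *local* if it is a polynomial of degree at most $4q$ in the Gaussians of one orbit and has $L^2$ norm $O(1)$. Conditional expectation does not increase degrees or $L^p$ norms. By (S1), the eigenvalues $\Phi$ and the summands in (6) and (8) are therefore local.

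Consider any $N^{O(1)}$ polynomials of degree at most $4q$ and $L^2$ norm $O(1)$. Applying (S1) with $p=\log N$ gives
$$\mathbb E\max|F|=O\big((\log N)^{2q}\big)=O(k^{1/25})=o(\Lambda). \tag{9}$$
This applies to local variables. By independence of the orbits, it also applies to sums $n^{-1/2}\sum_O(F_O-\mathbb EF_O)$ of local variables.

The lemma involves $N^{O(1)}$ quantities, since $n\le N^2$ for large $k$. Orthonormality and (6) show that the centering terms in part 2 are the corresponding expectations. Both parts now follow from (9) and Markov's inequality. ∎

### Appendix B. Proof of Lemma 2

We condition on a realization in $\mathcal G$.

**Preliminary bounds.** The function $h$ is odd and satisfies
$$|h|\le1,\qquad |h'|\le C/\varepsilon,\qquad |h''|\le C/\varepsilon^2. \tag{10}$$
Since $f$ has total variation at most two, $\int|r(x)|\,dx\le2\varepsilon$. Together with $|r|\le2$, this gives
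$$\mathbb E'r(s_i)^2\le C\varepsilon. \tag{11}$$
The linear maps from the key atoms to $\mathbf s$ and to $\mathbf c_e$ have norm at most $2\sqrt\Lambda$. All their cross-covariance matrices therefore have norm at most $4\Lambda$. Taking the norm of one column gives, for any two of these vectors,
$$\sum_\ell R_{\mathbf x,\mathbf z}(\ell)^2\le16\Lambda^2. \tag{12}$$

We also use Mehler's formula. Suppose that $F$ has orthonormal Hermite coefficients $F_j$, and that $g,g'$ are standard Gaussians with correlation $\rho$. Then
$$\mathbb E[F(g)F(g')]=\sum_jF_j^2\rho^j. \tag{13}$$

**The gain.** Since $\sigma\to1$, we have $\mathbb E'A=\alpha+o(1)$. The function $xf(x)$ is even, so (13) gives
$$\big|\operatorname{Cov}'\big(s_0f(s_0),s_\ell f(s_\ell)\big)\big|\le C R_{\mathbf s,\mathbf s}(\ell)^2 .$$
By (12), $\operatorname{Var}'A\le C\Lambda^2/n=o(1)$.

**The remainder.** Put $X_i=(s_i,c_{e,i})$. Its two coordinates are independent, with variances $1+o(1)$. The joint covariance of all the $X_i$ has norm at most $5\Lambda$. Thus (S3) applies with $p=10\Lambda$.

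For $|z|\le1$, integrating first over $c_{e,i}$ and using (11) gives
$$\mathbb E'\exp\big(z\,r(s_i)c_{e,i}\big)\le\mathbb E'\exp\big(z^2r(s_i)^2\big)\le\exp(C\varepsilon z^2).$$
For $|\theta|\le\sqrt n/p$, it follows that
$$\mathbb E'\exp(\theta U_e)\le\exp(Cp\varepsilon\theta^2)\le\exp(C'\theta^2/\Lambda).$$
Take $\theta=\sqrt{\Lambda\log N}$. This is admissible because $p\theta/\sqrt n=O(\Lambda^{3/2}/\sqrt k)$. We obtain
$$\mathbb E'\max_e|U_e|\le\frac{\log(2N)}\theta+\frac{C'\theta}\Lambda=O\Big(\sqrt{\frac{\log N}\Lambda}\Big).$$
Since $\mathbb P(\mathcal G)\to1$, both claims follow. ∎

### Appendix C. Proof of Lemma 3

Take $G$ independent of $(X,\Gamma)$, and define
$$F_\theta(x)=\frac1\theta\log\Big(\exp(\theta c)+\sum_{e\in\mathcal A}\exp\big(\theta(\mu_e+x_e)\big)\Big).$$
Then $0\le F_\theta-F\le\log(N+1)/\theta$ and $\sum_{e,e'}|\partial_e\partial_{e'}F_\theta|\le2\theta$.

Let $X^{(t)}=\sqrt t\,X+\sqrt{1-t}\,G$. The Stein identities for $X$ and $G$ give
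$$\frac d{dt}\mathbb EF_\theta(X^{(t)})=\frac12\sum_{e,e'}\mathbb E\big[(\Gamma_{ee'}-C_{ee'})\,\partial_e\partial_{e'}F_\theta(X^{(t)})\big].$$
The right side has absolute value at most $\theta\delta$. Hence
$$|\mathbb EF(X)-\mathbb EF(G)|\le\theta\delta+\log(N+1)/\theta .$$
Optimizing over $\theta$ proves the lemma. ∎

### Appendix D. Proof of Lemma 4

The mean follows from (7) and orthonormality.

The real frequencies contribute $O(1/n)$ to each covariance. Each of the other $n/2-O(1)$ orbits has $W_{e,O}=2\operatorname{Re}(\bar Pg_e)$, with mean at most $2/\sqrt k$. Therefore
$$\operatorname{Cov}(L_e,L_{e'})=\mathbb E[|P|^2g_e\bar g_{e'}]+\mathbb E[\bar P^2g_eg_{e'}]+O(1/k), \tag{14}$$
where the expectations are taken at one complex frequency.

A standard complex Gaussian $z$ satisfies $\mathbb E[z^a\bar z^b]=a!\,1_{a=b}$. Below, $+$ denotes the union of multisets.

The second term of (14) receives contributions only from pairs $d,d'\in\mathcal M$ with $d+d'=e+e'$. There are at most $4^q$ such pairs, and each contributes at most $2^q/k$. This term is $O(1/k)$.

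The first term equals
$$\frac1k\sum_{\substack{d,d'\in\mathcal M\\ d+e=d'+e'}}2^{|d\cap e|}.$$
For $e=e'$, this is $V_e$. In general, each of $d$ and $d'$ determines the other. A symbol in $e'\setminus e$ must belong to $d$, and a symbol in $e\setminus e'$ must belong to $d'$. For either kind of symbol $u$, the sum therefore has at most $\deg(u)$ terms. ∎

### Appendix E. Proof of Proposition 1

**Part 1.** By (7), either vector has the form $X_e=n^{-1/2}\sum_OF_{e,O}$. Here each $F_{e,O}$ is centered, local, and of degree at most $2q$.

Let $\mathsf N$ be the operator that multiplies the Hermite component of degree $j$ by $j$. Gaussian integration by parts gives $\mathbb E[(\mathsf NF)H]=\mathbb E\langle\nabla F,\nabla H\rangle$, with gradients taken in independent standard real coordinates. Thus
$$\Gamma_{ee'}=\frac1n\sum_O\big\langle\nabla\mathsf N^{-1}F_{e,O},\nabla F_{e',O}\big\rangle$$
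is a Stein matrix for $X$, and its expectation is $\operatorname{Cov}(X)$.

By Cauchy–Schwarz, each summand has $L^1$ norm at most $\sqrt{2q}\,\|F_{e,O}\|_2\|F_{e',O}\|_2=O(1)$. By (S1), it is local. Inequality (9) now gives
$$\mathbb E\max_{e,e'}|\Gamma_{ee'}-\mathbb E\Gamma_{ee'}|=o(\Lambda/\sqrt n)=o(1).$$

**Part 2: the Stein matrix.** Fix a realization in $\mathcal G$. All estimates below are uniform in that realization and in $e,e'$. Write
$$\Sigma_{ee'}=\mathbb E'[\mathbf c_e\mathbf c_{e'}^\top],\qquad \Sigma_{es}=\mathbb E'[\mathbf c_e\mathbf s^\top].$$
Let $R_{ee'}$ and $R_{es}$ be the corresponding correlation sequences, and abbreviate $R=R_{\mathbf s,\mathbf s}$.

The vector $Z$ is conditionally centered. Apply Gaussian integration by parts to the factor $c_{e,i}$ in $\mathbb E'[c_{e,i}h(s_i)\varphi(Z)]$. The term that differentiates this factor $h(s_i)$ vanishes, because $R_{es}(0)=0$. Summing over $i$ gives the conditional Stein matrix
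$$\Gamma_{ee'}=\frac1n\Big[h(\mathbf s)^\top\Sigma_{ee'}h(\mathbf s)+h(\mathbf s)^\top\Sigma_{es}\big(h'(\mathbf s)\odot\mathbf c_{e'}\big)\Big]. \tag{15}$$

**Fluctuations.** Write $\mathbf h=h(\mathbf s)$, and similarly $\mathbf h'$ and $\mathbf h''$. Then
$$n\nabla_{\mathbf s}\Gamma_{ee'}=\mathbf h'\odot\big[(\Sigma_{ee'}+\Sigma_{ee'}^\top)\mathbf h+\Sigma_{es}(\mathbf h'\odot\mathbf c_{e'})\big]+\mathbf h''\odot\mathbf c_{e'}\odot\Sigma_{es}^\top\mathbf h,$$
$$n\nabla_{\mathbf c_{e'}}\Gamma_{ee'}=\mathbf h'\odot\Sigma_{es}^\top\mathbf h .$$
By (10) and the operator bounds in Appendix B, the gradient with respect to the key atoms has norm at most
$$C\Lambda^{3/2}\varepsilon^{-2}n^{-1/2}\big(1+\max_i|c_{e',i}|\big).$$

Take $p=\log N$. Since $n\le N^2$, the maximum over $i$ has conditional $L^p$ norm $O(\sqrt p)$. Apply (S2), and use $N^{2/p}=O(1)$ to pass to the maximum over pairs. This gives
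$$\mathbb E'\max_{e,e'}|\Gamma_{ee'}-\mathbb E'\Gamma_{ee'}|\le\frac{C\Lambda^{11/2}\log N}{\sqrt n}\le\frac{C\Lambda^{13/2}}{\sqrt k}=o(1). \tag{16}$$

**Expectation.** Integrate by parts once more, now in the factor $\mathbf c_{e'}$ of (15). The term containing $h''$ vanishes because $R_{e's}(0)=0$. We obtain
$$\mathbb E'\Gamma_{ee'}=\sum_\ell R_{ee'}(\ell)\,\mathbb E'[h(s_\ell)h(s_0)]+\sum_{\ell\ne0}R_{es}(\ell)R_{e's}(-\ell)\,\mathbb E'[h'(s_\ell)h'(s_0)]. \tag{17}$$

Put $\alpha_h=\mathbb E'h'(s_0)=\sigma^{-2}\mathbb E'[s_0h(s_0)]$ and $\beta_h^2=\mathbb E'h(s_0)^2$. By (11) and $\sigma\to1$, these tend to $\alpha$ and $\beta^2$. Since $h$ is odd and $h'$ is even, (13) gives, for $\ell\neq0$,
$$\mathbb E'[h(s_\ell)h(s_0)]=\alpha_h^2R(\ell)+O(|R(\ell)|^3),$$
$$\mathbb E'[h'(s_\ell)h'(s_0)]=\alpha_h^2+O(\varepsilon^{-2}R(\ell)^2).$$
We have $|R(\ell)|\le\Lambda/\sqrt n$ for $\ell\neq0$, and $|R_{ee'}(\ell)|=O(1)$. Using (12) for the second sum, the total error in (17) is
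$$O(\Lambda^3/\sqrt n+\Lambda^8/n)=o(1).$$

Let $\tilde L_e=n^{-1/2}\langle\mathbf s,\mathbf c_e\rangle$. The Gaussian fourth-moment formula gives
$$\operatorname{Cov}'(\tilde L_e,\tilde L_{e'})=\sum_\ell R_{ee'}(\ell)R(\ell)+\sum_{\ell\ne0}R_{es}(\ell)R_{e's}(-\ell).$$
Consequently,
$$\mathbb E'\Gamma_{ee'}=(\beta_h^2-\alpha_h^2\sigma^2)R_{ee'}(0)+\alpha_h^2\operatorname{Cov}'(\tilde L_e,\tilde L_{e'})+o(1). \tag{18}$$

It remains to simplify (18). Lemma 1 gives $R_{ee'}(0)=1_{e=e'}+o(1)$. The difference $L_e-\tilde L_e=\rho_e\|\mathbf s\|^2/\sqrt n$ has conditional variance at most $2\rho_e^2\Lambda^2=o(1)$. Lemmas 1 and 4 give $\operatorname{Var}'L_e=O(1)$. Hence
$$\operatorname{Cov}'(\tilde L_e,\tilde L_{e'})=\operatorname{Cov}'(L_e,L_{e'})+o(1)=\mathbb E\operatorname{Cov}'(L_e,L_{e'})+o(1).$$
Thus (18) equals $(C_1)_{ee'}+o(1)$. Together with (16), this proves part 2. ∎

### Appendix F. Proof of Theorem 1

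Define
$$C_0=(\kappa-1)\mathbf I+\operatorname{Cov}(L),$$
and let $G\sim\mathcal N(0,C_0)$. Lemma 4 gives $\operatorname{Var}G_e=v_e+o(1)$. Fix a nonempty $\mathcal A\subseteq\mathcal U$ and write $T=T(\mathcal A)$. Note that $T=O(\sqrt{\log N})$.

**Part A: the Gaussian maximum.** We show that
$$\mathbb E\Big|\max_{e\in\mathcal A}G_e-T\Big|=o\big(\sqrt{\log N}\big). \tag{19}$$
Fix a small $\eta>0$. For large $k$ and all $x\ge0$, a union bound and (2) give
$$\mathbb P\Big(\max_{\mathcal A}G_e>(1+\eta)(T+x)\Big)\le\exp\Big(-\frac{x^2}{2\max_ev_e}\Big).$$
Hence $\mathbb E\max_{\mathcal A}G_e\le(1+\eta)T+O(1)$.

For the lower bound, divide $\mathcal A$ into $J=O(1/\eta)$ classes. Within each class, the $v_e$ lie in an interval of the form $[v,(1+\eta)v]$. Some class contributes at least $1/J$ to (2), so it has at least
$$J^{-1}\exp\Big(\frac{T^2}{2(1+\eta)v}\Big)$$
members.

Call a symbol *frequent* if its degree is at least $\eta k$. There are at most $q/\eta$ frequent symbols. At most $2^{q/\eta}$ facts can therefore have the same set of non-frequent symbols. From the selected class, keep one fact for each such set, and let $m$ be the number kept. Then
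$$\sqrt{2v\log m}\ge T/\sqrt{1+\eta}-C_\eta .$$

Any two facts that were kept differ in a non-frequent symbol. Lemma 4 gives $\mathbb E(G_e-G_{e'})^2\ge2v(1-C\eta)$ for large $k$. Comparing with independent Gaussians through (S4), we obtain
$$\mathbb E\max_{\mathcal A}G_e\ge(1-C\eta)T-C_\eta .$$
The maximum has variance $O(1)$ by (S4). Letting $k\to\infty$ and then $\eta\to0$ proves (19).

**Part B: transfer to the scores.** Suppose first that $f$ is bounded. Outside $\mathcal G$, redefine $Z$ as an independent $\mathcal N(0,C_1)$ vector. This does not affect statements in probability, and Proposition 1(2) now holds for every realization of the non-key atoms. Set
$$X=Y-\mathbb EY+Z/\alpha,\qquad F(x)=\max\Big\{c,\max_{e\in\mathcal A}x_e\Big\}.$$

We apply Lemma 3 twice.

1. Condition on the non-key atoms and treat $Y-\mathbb EY$ as a shift. Replace $Z/\alpha$ by an independent Gaussian vector with covariance $C_1/\alpha^2$.
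2. Condition on that Gaussian vector and treat it as a shift. Replace $Y-\mathbb EY$ by an independent Gaussian vector with covariance $\operatorname{Cov}(Y)$.

By the law of total covariance, $C_1/\alpha^2+\operatorname{Cov}(Y)=C_0$. Proposition 1 therefore gives
$$\mathbb EF(X)=\mathbb EF(G)+o\big(\sqrt{\log N}\big).$$
Use this with $c=-\infty$ and with $c=T$. Since $|z-T|=2\max\{z,T\}-z-T$, equation (19) yields
$$\mathbb E\Big|\max_{\mathcal A}X_e-T\Big|=o\big(\sqrt{\log N}\big). \tag{20}$$
Negating a vector preserves its Stein matrix, so (20) also holds for $-X$.

Lemma 3 applied to $\pm(Y-\mathbb EY)$, together with Lemma 4 and (A3), gives $\max_e|Y_e|=O_P(\sqrt{\log N})$. By (1) and Lemma 2,
$$\max_e\Big|\frac{S_e}\alpha-\sqrt{\frac nk}\,1_{e\in\mathcal M}-X_e\Big|=o_P\big(\sqrt{\log N}\big). \tag{21}$$

If $f$ is the identity, take $X=L-\mathbb EL$. Then the left side of (21) is zero, and (20) follows from one application of Lemma 3.

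**Part C: the retrieval margin.** Apply (20) to $-X$ on $\mathcal M$ and to $X$ on $\mathcal U\setminus\mathcal M$. With (21), this gives
$$\min_{\mathcal M}S_e/\alpha=\sqrt{n/k}-T(\mathcal M)+o_P\big(\sqrt{\log N}\big),$$
$$\max_{\mathcal U\setminus\mathcal M}S_e/\alpha=T(\mathcal U\setminus\mathcal M)+o_P\big(\sqrt{\log N}\big).$$
Subtracting proves (4). The zero–one statement follows because $\sqrt{n^\star/k}=\Theta(\sqrt{\log N})$. ∎

### Appendix G. Proof of Corollary 1

The solution of (2) is nondecreasing in each $v_e$. Multiplying all the $v_e$ by a constant multiplies $T^2$ by the same constant. Since $V_e\ge1$, we have $V_e\le v_e\le\kappa V_e$. This proves part 1.

At its threshold, the sign function uses at most $(\pi/2)\,n^\star(\mathrm{id})$ bits. A quantizer stored with two or more bits per coordinate uses at least $2n^\star(\mathrm{id})$ bits. This proves part 2.

Under the assumptions of part 3, each candidate fact meets all but $o(k)$ stored facts in exactly the $j$ common symbols. Hence $v_e=\kappa+2^j-1+o(1)$ uniformly in $e$, and
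$$T(\mathcal A)^2=(2+o(1))(\kappa+2^j-1)\log|\mathcal A| .$$
Substituting into (3) proves (5). ∎

### Appendix H. Proof of Theorem 2

Fix one coordinate, and let $x_u\in\{\pm1\}$ be the value of atom $u$ there. Before clipping, the bundle equals $B=\sum_{\{u,v\}}x_ux_v$, where the sum runs over the edges.

**Part 1.** All degrees are even, so the product of the $k$ summands is one. An even number of them therefore equal $-1$, and $B\equiv k\equiv2\pmod4$. In particular, $|B|\ge2$. Deleting one summand neither changes the sign nor creates a tie.

**Part 2.** Put $X=\sum_ux_u$. Then $B=(X^2-m^2-1)/2$. Since $X\equiv m+1\pmod2$, either $|X|\le m-1$ or $|X|\ge m+1$. In both cases $|B|\ge m$. Deleting fewer than $m$ summands preserves the sign.

A common relation name multiplies every summand by the same sign, so it affects neither argument. ∎
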